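# Single-Source Localization with Distance Bounds: Matching Upper and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—The squared-range least squares formulation of the single-source localization problem is nonconvex, yet it can be solved globally. Qi, Xiu and Yuan studied its Lagrangian dual and left open how to handle lower and upper bounds on distances. We determine how far global solvability extends to such bounds for one source and $m$ anchors, when the dimension is part of the input. For a feasible instance, a deterministic algorithm returns a point that meets every bound within relative tolerance $\varepsilon$ and whose objective value exceeds the constrained optimum by at most $\eta$. Its running time is $m^{O(1/\varepsilon^2)}$ times a polynomial in the input length and $\log(1/\eta)$. Under the Gap Exponential Time Hypothesis, the exponent $1/\varepsilon^2$ is optimal up to a constant factor. Unless FPT = W[1], the tolerance cannot be removed from the exponent. Both lower bounds hold even if only upper bounds are imposed, so that the feasible region is convex.

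**Index Terms**—Source localization, distance bounds, Lagrangian duality, trust-region subproblem, computational lower bounds.

## I. INTRODUCTION

The single-source localization problem (SSLP) asks for a position that fits measured ranges to known anchors. Beck, Stoica and Li [1] showed that its squared-range formulation is a Generalized Trust-Region Subproblem (GTRS), and hence globally solvable. Semidefinite and eigenvalue methods were given later in [17], [12].

Qi, Xiu and Yuan [16] treated the problem through a Lagrangian dual over Euclidean distance matrices. One attraction of their dual is that a prescribed distance becomes a linear equation. In [16, Sect. VI] they proposed lower and upper distance bounds as a topic for further work. Such bounds have since been handled by majorization methods, which guarantee stationarity [20], and by outer approximations of the feasible set [7].

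A second line of work concerns trust-region subproblems with linear inequalities. These are globally solvable with one inequality [18], with non-intersecting inequalities [6], or when polynomially many faces meet the ball [4]. Any fixed number of quadratic constraints is also tractable [3]. None of these conditions covers $m$ arbitrary distance bounds. Among approximation methods, that of Vavasis [19] is exponential in the number of negative eigenvalues, and the rounding of Nemirovski, Roos and Terlaky [15] loses a factor of order $\log m$. Covering nets give running times of the form $m^{O(1/\varepsilon^2)}$ for certain norm computations, with an additive error in the objective [5].

To our knowledge, the cost of retaining global optimality under many distance bounds has not been determined. Our contributions are the following.

(i) We show that a relative tolerance $\varepsilon$ in the bounds lets us attain the constrained optimal value to any accuracy $\eta$. The time is $m^{O(1/\varepsilon^2)}$ times a polynomial in the input length and $\log(1/\eta)$ (Thm. 3.4). Only feasibility is assumed, so neither the Slater condition nor the exclusion of the "hard case" is needed. The core is a result for any quadratic function on a sphere with linear inequalities (Thm. 3.3).

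(ii) We show that, when the dimension is part of the input, the exponent must have order $1/\varepsilon^2$ under the Gap Exponential Time Hypothesis. It must be unbounded unless FPT = W[1] (Thm. 4.2). This remains true without lower bounds on the distances (Cor. 4.3).

We now state the model. Given anchors $\mathbf a_1,\dots,\mathbf a_m\in\Re^r$ with $m\ge2$, ranges $r_i$, and bounds $0\le \ell_i\le u_i\le\infty$, consider

$$
\begin{aligned}
f^*:=\min\ & f(\mathbf x):=\sum_{i=1}^m\big(\|\mathbf x-\mathbf a_i\|^2-r_i^2\big)^2\\
\text{s.t. }\ & \ell_i\le\|\mathbf x-\mathbf a_i\|\le u_i,\quad i=1,\dots,m.
\end{aligned}\tag{1}
$$

The data $\mathbf a_i,r_i^2,\ell_i^2$ and the finite $u_i^2$ are rational, with total bit length $L$. Anchors may coincide. A point is *$\varepsilon$-feasible* if

$$(1-\varepsilon)\ell_i\le\|\mathbf x-\mathbf a_i\|\le(1+\varepsilon)u_i\quad\text{for all } i.$$

Tolerances supplied to an algorithm are reciprocals of integers greater than one.

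Sect. II collects the tools we use. Sect. III shows why multipliers alone do not suffice and develops the algorithm. Sect. IV proves the lower bounds, and Sect. V concludes.

## II. BACKGROUND ON QUADRATIC OPTIMIZATION AND COMPLEXITY

**(a) Two tractable problems.** Suppose a compact convex set has a polynomial-time separation oracle, lies in a ball of radius $2^B$, and contains a ball of radius $2^{-B}$. The ellipsoid method then finds a rational point of the set that minimizes a convex quadratic within $\zeta$. Its time is polynomial in the input length, $B$ and $\log(1/\zeta)$ [10].

We also use Bienstock's theorem [3]. Consider minimizing a quadratic subject to a fixed number of quadratic inequalities, at least one of them strictly convex. In time polynomial in the input length and $\log(1/\zeta)$, one can either prove infeasibility or find a point with two properties: it violates each constraint by at most $\zeta$, and no feasible point has a value lower by more than $\zeta$.

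**(b) Two estimates.** For independent uniform signs $\sigma_j$, Hoeffding's inequality gives

$$\Pr\Big(\sum_j\sigma_j\alpha_j\ge y\Big)\le\exp\Big(-\frac{y^2}{2\sum_j\alpha_j^2}\Big),\qquad y>0.\tag{2}$$

Counting signs and absolute values separately gives, for positive integers $d$ and $B$,

$$\#\{p\in\mathbb Z^d:\|p\|_1\le B\}\le 2^d\binom{B+d}{d}\le 2^{B+2d}.\tag{3}$$

**(c) Complexity assumptions.** We use the Gap Exponential Time Hypothesis (Gap-ETH) [8], [14] in the following form. There are constants $\mu,\theta_0\in(0,1)$ such that no algorithm with running time $O(2^{\mu q})$ distinguishes satisfiable 3-CNF formulas with $q$ clauses from those in which every assignment violates at least $\theta_0q$ clauses.

Lin [13] proved that, unless FPT = W[1], there is no computable $F$ for which time $F(k)N^{O(1)}$ suffices to distinguish $N$-vertex graphs with a $k$-clique from those with clique number at most $k/3$.

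## III. GLOBAL OPTIMALITY WITHIN A TOLERANCE

We first examine the direct extension of the Lagrangian dual. We then solve a quadratic problem on the sphere and reduce (1) to it.

### A. Multipliers Alone Do Not Suffice

The squared bounds are linear in the distance matrix, so one may dualize them with nonnegative multipliers. This can lose an arbitrarily large factor, even in the plane.

**Example 3.1:** Place $H$ anchors at each of $(\pm1,0)$, with range $\sqrt2$ and no bounds. Add the anchor $\mathbf a=(0,2)$, with range $2$ and bounds $7/4$ and $9/4$. Then

$$f(\mathbf x)=2H\big[(\|\mathbf x\|^2-1)^2+4x_1^2\big]+(\|\mathbf x-\mathbf a\|^2-4)^2.$$

The bracket vanishes only at $(0,\pm1)$, which lie at distances $1$ and $3$ from $\mathbf a$. The compact set of $\frac14$-feasible points excludes both. Hence $f\ge c_0H$ on that set, for a constant $c_0>0$.

Now give $(0,1)$ and $(0,-1)$ the weights $5/8$ and $3/8$. The average of $\|\mathbf x-\mathbf a\|^2$ is $4$, which satisfies the squared bounds, and the average of $f$ is $15$. For any multipliers, the Lagrangian is therefore at most $15$ at one of these points. So the dual value is at most $15$ for every $H$. Also dualizing the anchor distances, as in [16], does not change this argument, since both configurations preserve them.

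### B. A Family of Convex Relaxations on the Sphere

Let $Q$ be a rational quadratic function on $\Re^n$, $n\ge2$. Let $b_i,\beta_i$ be rational, with $\|b_i\|\le1$. We study the system

$$\|z\|=1,\qquad Q(z)\le0,\qquad \langle b_i,z\rangle\le\beta_i\quad(i=1,\dots,M).\tag{4}$$

We allow a tolerance $\delta$ in the linear inequalities and a tolerance $\zeta$ in $Q$. For now, assume that

$$Q(z)=\sum_{j=1}^n\lambda_jz_j^2+2\langle g,z\rangle+c,\qquad\lambda_1\le\dots\le\lambda_n.$$

Choose an integer $s$ between $10\delta^{-1}\sqrt{\ln(4M)}$ and twice that number. Put

$$\kappa:=s^2,\qquad K:=\min\{n,2\kappa\},\qquad h_1:=1/\kappa,\qquad h_j:=1/s\quad(2\le j\le K).$$

Define a grid in the first $K$ coordinates by

$$\mathcal G:=\Big\{p\in[-1,1]^K:\ p_j\in h_j\mathbb Z,\ \ \sum_{j=2}^K|sp_j|\le3\kappa\Big\}.$$

By (3),

$$|\mathcal G|\le(2\kappa+1)2^{7\kappa}=(2M)^{O(1/\delta^2)}.\tag{5}$$

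Every unit vector $z$ has a point $p\in\mathcal G$ with $|z_j-p_j|\le h_j/2$ for all $j\le K$. Indeed, rounding each coordinate to the nearest grid value gives $\sum_{j\ge2}|sp_j|\le s\sqrt{2\kappa}+\kappa\le3\kappa$.

For $p\in\mathcal G$, let $\mathcal C_p$ be the compact convex set of pairs $(z,t)\in\Re^n\times\Re^n$ satisfying

$$z_j^2\le t_j\quad(j\le n),\qquad \sum_jt_j=1,\tag{6}$$

and

$$
\begin{aligned}
t_j-2p_jz_j+p_j^2&\le h_j^2&&(j\le K),\\
\langle b_i,z\rangle&\le\beta_i+1/s&&(i\le M),\\
\textstyle\sum_j\lambda_jt_j+2\langle g,z\rangle+c&\le\zeta.
\end{aligned}\tag{7}
$$

The lifting (6) is standard [2], and subdividing along eigenvectors goes back at least to [19]. Here, however, the number of subdivided coordinates does not depend on the inertia of $Q$. The cells may also have diameter of order one, so their relaxation error need not be small.

The next lemma removes this error by moving the slacks $t_j-z_j^2$ to directions with smaller eigenvalues. Random signs, as in [15], control the linear inequalities.

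**Lemma 3.2:** Let $(z,t)\in\mathcal C_p$ with $1-\|z\|^2\ge3/\kappa$. There is an explicit list of at most $2^{\kappa+1}$ unit vectors, one of which, $\hat z$, satisfies

$$Q(\hat z)\le\zeta,\qquad\langle b_i,\hat z\rangle\le\beta_i+3\delta/4\quad(i\le M).$$

*Proof:* Put $T_j:=t_j-z_j^2\ge0$, so that $\sum_jT_j=1-\|z\|^2$. The first line of (7) reads $T_j+(z_j-p_j)^2\le h_j^2$. Hence

$$T_1\le\kappa^{-2},\qquad T_j\le\kappa^{-1}\quad(2\le j\le K),\qquad T:=\sum_{j\ge2}T_j\ge2/\kappa.$$

For $1\le j\le\lfloor K/2\rfloor$, define

$$\tau_j:=T_{2j}+T_{2j+1}+\frac1\kappa\sum_{i>K}T_i,$$

omitting $T_{2j+1}$ when $2j+1>K$. If the last sum is nonempty, there are exactly $\kappa$ indices $j$. Each $T_i$ with $i\ge2$ has thus been distributed among indices $j$ with $2j\le i$. Therefore

$$\sum_j\tau_j=T,\qquad\tau_j\le3/\kappa,\qquad\sum_j\lambda_{2j}\tau_j\le\sum_{i\ge2}\lambda_iT_i.\tag{8}$$

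The first coordinate needs separate treatment. For $\omega=\pm1$, put

$$z^\omega:=z+\omega\sqrt{T_1}\,e_1,\qquad\chi_\omega:=1-2\omega z_1\sqrt{T_1}/T.$$

Since $|z_1|\le1$, we have $\chi_\omega\in[0,2]$. Moreover, $\|z^\omega\|^2=1-\chi_\omega T$.

Choose a unit vector $v_j^\omega\in\operatorname{span}\{e_{2j-1},e_{2j}\}$ orthogonal to $z^\omega$. For signs $\sigma_j$, let

$$\xi^\omega:=\sum_j\sigma_j\sqrt{\chi_\omega\tau_j}\;v_j^\omega.$$

Then $\xi^\omega\perp z^\omega$ and $\|\xi^\omega\|^2=\chi_\omega T$, so $z^\omega\pm\xi^\omega$ are unit vectors. The list consists of these vectors for all choices of signs and of $\omega$.

The $v_j^\omega$ are orthonormal and $\chi_\omega\tau_j\le6/\kappa$. For random signs, (2) gives

$$\Pr\big(|\langle b_i,\xi^\omega\rangle|>\delta/2\big)\le2e^{-\kappa\delta^2/48}<1/M.$$

For each $\omega$, fix signs for which none of these $M$ events occurs. Each of the four vectors $z^\omega\pm\xi^\omega$ then violates the linear inequalities of (4) by at most $1/s+1/\kappa+\delta/2\le3\delta/4$.

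The $v_j^\omega$ have disjoint supports, so

$$\tfrac12\big[Q(z^\omega+\xi^\omega)+Q(z^\omega-\xi^\omega)\big]\le Q(z^\omega)+\chi_\omega\sum_j\lambda_{2j}\tau_j.$$

Average over $\omega$ and apply (8). The mean of $Q$ over the four vectors is at most

$$Q(z)+\sum_{i\ge1}\lambda_iT_i=\sum_i\lambda_it_i+2\langle g,z\rangle+c\le\zeta.$$

One of the four is the required $\hat z$. ∎

The lemma needs a relaxed point well inside the sphere. If there is none, convexity confines the solutions in the cell to a small ball, where we can optimize directly.

**Theorem 3.3:** If (4) has a solution, a deterministic algorithm finds a rational unit vector $\hat z$ with

$$Q(\hat z)\le\zeta,\qquad\langle b_i,\hat z\rangle\le\beta_i+\delta\quad(i\le M).\tag{9}$$

Its running time is $(2M)^{O(1/\delta^2)}$ times a polynomial in the input length and $\log(1/\zeta)$. On any other input it stops within the same time, and either reports failure or returns a rational unit vector satisfying (9).

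*Proof:* It suffices to achieve $Q(\hat z)\le4\zeta$ and then rescale $\zeta$.

We first diagonalize. Apply Jacobi's method to the matrix of $Q$, using rational rotations that at least halve the largest off-diagonal entry. Each step multiplies the squared off-diagonal Frobenius norm by at most $1-n^{-2}$. After polynomially many rotations, each of polynomial bit length, this norm is at most $\zeta$. Discard the off-diagonal part and subtract $\zeta$. On the unit sphere the resulting function lies between $Q-2\zeta$ and $Q$. We may therefore assume that $Q$ is diagonal and aim for $Q(\hat z)\le2\zeta$.

Let $z^*$ solve (4), put $t_j^*=(z_j^*)^2$, and let $p\in\mathcal G$ be obtained by rounding $z^*$. Then $(z^*,t^*)$ satisfies (6). It also satisfies every inequality of (7) with slack at least $\min\{\zeta,3/(4\kappa^2)\}$. Moving it slightly towards $(0,(1/n,\dots,1/n))$ makes the inequalities of (6) strict as well. Thus, within the hyperplane $\sum_jt_j=1$, the set $\mathcal C_p$ contains a ball of radius $2^{-B}$ with $B$ polynomially bounded.

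By Sect. II(a), we can compute a rational $(z,t)\in\mathcal C_p$ that minimizes $\|z\|^2$ within $1/\kappa$. There are two cases.

Case 1: $1-\|z\|^2\ge3/\kappa$. Take the candidates of Lemma 3.2. Each coordinate involves a bounded number of square roots and can be approximated in polynomial time.

Case 2: $1-\|z\|^2<3/\kappa$. The midpoint of $(z,t)$ and $(z^*,t^*)$ belongs to $\mathcal C_p$, so

$$\|z\|^2-\frac1\kappa\le\frac{\|z\|^2+1}{2}-\frac{\|z-z^*\|^2}{4}.$$

Hence $\|z-z^*\|^2<10/\kappa$, and $z^*$ is feasible for

$$\min\ Q(y)\quad\text{s.t.}\quad\|y\|^2=1,\quad\|y-z\|^2\le16/\kappa.\tag{10}$$

The optimal value of (10) is therefore at most $0$. Every feasible point of (10) violates the linear inequalities of (4) by at most $5/s\le\delta/2$. Problem (10) has three quadratic inequalities, so Bienstock's theorem supplies a candidate to any required accuracy.

In either case, replace each candidate by a nearby rational unit vector, using the stereographic parametrization of the sphere. Polynomially many bits suffice for the successful candidate to retain $Q\le2\zeta$ and linear violation at most $\delta$.

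The algorithm carries out these steps for every $p\in\mathcal G$. It abandons $p$ if the ellipsoid method exceeds its time bound, and it checks each final candidate against (9). The running time follows from (5). ∎

### C. Reduction of SSLP to the Sphere

**Theorem 3.4:** If (1) is feasible, a deterministic algorithm returns a rational $\varepsilon$-feasible point $\mathbf x$ with $f(\mathbf x)\le f^*+\eta$, in time

$$m^{O(1/\varepsilon^2)}\operatorname{poly}(L,\log(1/\eta)).$$

*Proof:* Since $f$ is coercive, an optimal point $\mathbf x^*$ exists. Both $\|\mathbf x^*\|$ and $f^*$ are at most $2^{O(L)}$. This is immediate if some $u_i$ is finite. Otherwise any point of norm $\max_i\|\mathbf a_i\|+\max_i\ell_i$ is feasible, which bounds $f^*$ and hence $\|\mathbf x^*\|$.

Let $\mathbf a_j$ be an anchor nearest to $\mathbf x^*$, at distance $\rho$. If $\rho$ is at most $\varepsilon$ times every positive $\ell_i$ and $u_i$, then $\mathbf a_j$ is $\varepsilon$-feasible. (A bound $u_i=0$ forces $\rho=0$.) Also, $f$ is $2^{O(L)}$-Lipschitz on a ball containing $\mathbf x^*$ and the anchors. So there is a threshold $\rho_0=\varepsilon\eta\,2^{-O(L)}$ such that $\mathbf a_j$ is an acceptable output whenever $\rho\le\rho_0$. We include all anchors as candidates and assume from now on that $\rho>\rho_0$.

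Guess $j$ and a power of two $\bar\rho$ with $\bar\rho/2\le\rho\le\bar\rho$. There are polynomially many guesses. Translate and scale so that $\mathbf a_j=0$ and $\bar\rho=1$, and rescale $\eta$ along with $f$. For the correct guess, $\|\mathbf x^*\|\le1$, and the distances $d_i:=\|\mathbf x^*-\mathbf a_i\|$ satisfy

$$d_i\ge\rho\ge1/2,\qquad\|\mathbf a_i\|\le d_i+\rho\le2d_i.$$

Hence $d_i^2\ge(1+\|\mathbf a_i\|^2)/8$. Replace $\ell_i^2$ by

$$\hat\ell_i^2:=\max\{\ell_i^2,\ (1+\|\mathbf a_i\|^2)/8\},$$

and discard the guess if some $\hat\ell_i>u_i$. For the correct guess, $\mathbf x^*$ stays feasible.

Map $\mathbf x$ to the unit vector

$$z=(\mathbf y,z_0):=\frac{(2\mathbf x,\ 1-\|\mathbf x\|^2)}{1+\|\mathbf x\|^2}\in\Re^{r+1}.$$

The inverse map is $\mathbf x=\mathbf y/P(z)$, where $P(z):=1+z_0$. A direct calculation gives

$$P(z)\|\mathbf x-\mathbf a_i\|^2=A_i(z):=1-z_0-2\langle\mathbf a_i,\mathbf y\rangle+\|\mathbf a_i\|^2(1+z_0).$$

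The function $A_i$ is affine, and its gradient has norm $1+\|\mathbf a_i\|^2\le8\hat\ell_i^2\le 8u_i^2$. The distance bounds and the condition $\|\mathbf x\|\le1$ become

$$\frac{\hat\ell_i^2P-A_i}{9\hat\ell_i^2}\le0,\qquad\frac{A_i-u_i^2P}{9u_i^2}\le0\quad(u_i<\infty),\qquad-z_0\le0.\tag{11}$$

These are at most $2m+1$ linear inequalities, each with gradient of norm at most one. For a target value $\phi$, define the quadratic

$$Q_\phi(z):=\sum_i\big(A_i(z)-r_i^2P(z)\big)^2-\phi P(z)^2=P(z)^2\big(f(\mathbf x)-\phi\big).$$

Apply Thm. 3.3 to $Q_\phi$ and (11), with $\delta=\varepsilon/18$ and $\zeta\le\eta/8$. Any output has $P\ge1-\delta\ge1/2$. The corresponding rational point $\mathbf x$ therefore satisfies

$$(1-\varepsilon)\hat\ell_i^2\le\|\mathbf x-\mathbf a_i\|^2\le(1+\varepsilon)u_i^2,\qquad f(\mathbf x)\le\phi+\eta/2.$$

In particular, it is $\varepsilon$-feasible.

For the correct guess, the call succeeds whenever $\phi\ge f^*$. Bisect on $\phi$, starting from $0$ and an upper bound for $f^*$. Lower the upper end after a success, and raise the lower end after a failure. The lower end never exceeds $f^*$. Once the interval has length at most $\eta/2$, the point obtained at its upper end has $f\le f^*+\eta$.

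We return the best $\varepsilon$-feasible candidate over all guesses. ∎

Two remarks are in order.

(R1) The two tolerances enter very differently. Further digits of accuracy in the objective cost polynomial time, whereas $\varepsilon$ appears in the exponent. Sect. IV shows that the latter is unavoidable under the assumptions of Sect. II(c).

(R2) The grid also has at most $(2\kappa+1)(2s+1)^r$ points, and the list in Lemma 3.2 has at most $2^{r+1}$ members. For fixed $r$, the same algorithm is therefore polynomial in $L$, $1/\varepsilon$ and $\log(1/\eta)$.

## IV. OPTIMALITY OF THE EXPONENT

We encode a $k$-clique by distance bounds so that the encoding survives a tolerance of order $1/\sqrt k$. We then derive the lower bounds.

### A. Cliques as Source Positions

Assigning a block of coordinates to each clique vertex is a familiar device. Knauer, König and Werner [11] used it for exact norm maximization. To tolerate errors that do not shrink as the graph grows, we represent vertices by well-separated codewords.

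**Proposition 4.1:** Fix a rational $\theta\in(0,1/2]$ and put $\gamma:=\theta/1000$. Let $G$ be a simple graph with $N$ vertices and at least one edge. Let $k\ge3$ and $R:=\lceil\sqrt k\rceil$. In time $(kN)^{O(1)}$, with exponent depending only on $\theta$, one can construct anchors and distance bounds, with only one nonzero lower bound, such that:

(i) if $G$ has a $k$-clique, the bounds are feasible;

(ii) if an $\varepsilon$-feasible point exists for some $\varepsilon\le\gamma/(7R)$, then $G$ has a clique of size at least $(1-\theta)k$.

*Proof:* Take a perfect square $D$ with $8\ln N\le D=O(\log N)$. Choose unit vectors $c_v\in\{\pm D^{-1/2}\}^D$, one for each vertex, with

$$\langle c_v,c_{v'}\rangle\le1/2\qquad(v\ne v').\tag{12}$$

The greedy Gilbert–Varshamov construction finds them in time $2^{O(D)}$, because by (2) each chosen vector excludes at most a fraction $e^{-D/8}\le1/N$ of the candidates.

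Let $\mathcal P\subset\Re^{2D}$ be the convex hull of the points $(c_v,c_{v'})$ over ordered adjacent pairs. Define

$$\psi(w):=\max_{y\in\mathcal P}\langle w,y\rangle.$$

Points of $\mathcal P$ have norm at most $\sqrt2$.

Let $W$ consist of the points of the lattice $\frac{\gamma}{2\sqrt D}\mathbb Z^{2D}$ in the unit ball. Rounding towards zero shows that every unit vector is within $\gamma$ of $W$. The underlying integer vectors have $\ell_1$ norm at most $3D/\gamma$. By (3), $W$ can be listed in time $2^{O(D)}=N^{O(1)}$.

The unknown is $\mathbf x=(\mathbf x_1,\dots,\mathbf x_k)\in(\Re^D)^k$. Place one anchor at the origin, with the lower bound

$$\|\mathbf x\|^2\ge k.\tag{13}$$

For each pair $i<j$ and each $w\in W$, place an anchor $\mathbf a$ whose blocks $i,j$ together equal $-Rw$ and whose other blocks vanish. Give it the upper bound

$$\|\mathbf x-\mathbf a\|^2\le u_w^2:=k+2R\psi(w)+R^2\|w\|^2.\tag{14}$$

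Since $|\psi(w)|\le\sqrt2\|w\|$ and $k\ge3$, we have $0<u_w^2\le4R^2$. Note also that

$$\|\mathbf x-\mathbf a\|^2=\|\mathbf x\|^2+2R\langle w,(\mathbf x_i,\mathbf x_j)\rangle+R^2\|w\|^2.\tag{15}$$

(i) If $v_1,\dots,v_k$ form a clique, take $\mathbf x_i=c_{v_i}$. Then $\|\mathbf x\|^2=k$, and (15) gives (14).

(ii) Let $\mathbf x$ be $\varepsilon$-feasible. Then $\|\mathbf x\|^2\ge k-2\varepsilon R^2$, and (14) is violated by at most $12\varepsilon R^2$. By (15), every pair $y=(\mathbf x_i,\mathbf x_j)$ satisfies

$$\langle w,y\rangle\le\psi(w)+7\varepsilon R\le\psi(w)+\gamma\qquad(w\in W).\tag{16}$$

We claim that $d:=\operatorname{dist}(y,\mathcal P)\le4\gamma$. Suppose $d>0$. Let $\pi$ be the projection of $y$ onto $\mathcal P$ and put $\nu=(y-\pi)/d$, so that $\psi(\nu)=\langle\nu,\pi\rangle$. For $w\in W$ within $\gamma$ of $\nu$,

$$\psi(w)\le\langle\nu,\pi\rangle+\sqrt2\gamma,\qquad\langle w,y\rangle\ge\langle\nu,\pi\rangle+d-\gamma(\sqrt2+d).$$

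Now (16) gives $(1-\gamma)d\le(1+2\sqrt2)\gamma$, which proves the claim. In particular,

$$\|\mathbf x_i\|^2\le(1+4\gamma)^2\le1+9\gamma\quad\text{for every } i.$$

Call block $i$ *long* if $\|\mathbf x_i\|^2\ge0.99$. If more than $\theta k$ blocks were not long, we would have

$$\|\mathbf x\|^2<(1+9\gamma)k-\theta k/100=(1-\gamma)k\le(1-\varepsilon)^2k.$$

This contradicts $\varepsilon$-feasibility, so at least $(1-\theta)k$ blocks are long.

Take two long blocks $i<j$. Write the projection of $(\mathbf x_i,\mathbf x_j)$ onto $\mathcal P$ as a convex combination over adjacent pairs,

$$(\pi',\pi'')=\sum\alpha_{vv'}(c_v,c_{v'}),$$

and put $\alpha_v:=\sum_{v'}\alpha_{vv'}$. We have $\|\pi'\|\ge0.99-4\gamma\ge0.98$. On the other hand, (12) gives

$$\|\pi'\|^2\le\tfrac12+\tfrac12\sum_v\alpha_v^2\le\tfrac12+\tfrac12\max_v\alpha_v.$$

Hence some vertex $v_i$ has $\alpha_{v_i}>0.9$, and

$$\|\mathbf x_i-c_{v_i}\|\le0.2+4\gamma<1/2.$$

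Distinct codewords are at least distance one apart, so $v_i$ depends only on $\mathbf x_i$ and not on $j$.

Likewise, the second marginal gives weight above $0.9$ to the vertex $v_j$ determined by $\mathbf x_j$. Thus $\alpha_{v_iv_j}>0.8$, and $v_i,v_j$ are adjacent. The long blocks therefore determine a clique. ∎

### B. The Lower Bounds

**Theorem 4.2:** Consider the task of finding an $\varepsilon$-feasible point of a feasible instance of (1), with the dimension part of the input.

(i) Under Gap-ETH, there are constants $c_1,\varepsilon_0>0$ such that, for every fixed $\varepsilon\le\varepsilon_0$, no algorithm performs the task in time $O(L^{c_1/\varepsilon^2})$.

(ii) Unless FPT = W[1], no algorithm performs it in time $F(\varepsilon)L^{O(1)}$ for any computable $F$.

Both statements hold for instances with only one nonzero lower bound.

*Proof:* (i) Fix a rational $\theta\in(0,\theta_0/3]$ and let $\gamma=\theta/1000$. For small $\varepsilon$, set

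$$R:=\lfloor\gamma/(7\varepsilon)\rfloor\ge2,\qquad k:=R^2.$$

Then $\varepsilon\le\gamma/(7R)$ and $\varepsilon^{-2}\le(14/\gamma)^2k$.

Given a 3-CNF formula with $q\ge k$ clauses, split the clauses into $k$ groups of size at most $\lceil q/k\rceil$. Form the graph of Feige et al. [9]. A vertex is a group together with an assignment to its variables that satisfies all its clauses. Two vertices are adjacent if they belong to different groups and their assignments agree on shared variables. There are $N\le k\,8^{\lceil q/k\rceil}$ vertices.

A satisfying assignment gives a $k$-clique, so we reject if the graph has no edge. Conversely, a clique of size at least $(1-\theta)k$ gives an assignment that violates at most

$$\theta k\lceil q/k\rceil\le2\theta q<\theta_0q$$

clauses.

Apply Prop. 4.1. Run the supposed algorithm up to its time bound, and accept if it returns an $\varepsilon$-feasible point. This distinguishes the two cases of Gap-ETH.

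For fixed $\varepsilon$, the construction time and $L$ are $O(2^{Cq/k})$, where $C$ depends only on $\theta$. The supposed algorithm takes time

$$O(L^{c_1/\varepsilon^2})=O\big(2^{c_1C(14/\gamma)^2q}\big).$$

Checking its output is polynomial in these quantities. If $c_1$ and $\varepsilon_0$ are small enough in terms of $\mu$ and $\theta$, the total time is $O(2^{\mu q})$. This contradicts Gap-ETH.

(ii) Apply Prop. 4.1 with $\theta=1/2$ and $\varepsilon=\gamma/(7\lceil\sqrt k\rceil)$. Since $\varepsilon$ depends only on $k$, the supposed algorithm would contradict Lin's theorem. ∎

The construction has just one nonconvex constraint, namely (13). The least squares objective can take over its role.

**Corollary 4.3:** Under the same respective assumptions, both lower bounds of Thm. 4.2 hold for feasible instances with all $\ell_i=0$, if the task is to find an $\varepsilon$-feasible point with $f\le2f^*+1$.

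*Proof:* Keep the $m_0$ anchors of (14) with their upper bounds, and give each the range $u_w$. Replace (13) by

$$H:=\lceil33R^4m_0/(\varepsilon k)^2\rceil=O(m_0/\varepsilon^2)$$

anchors at the origin, with range $\sqrt k$ and no bounds. In both reductions $\varepsilon^{-2}=O(k)$, so the instance still has size $(kN)^{O(1)}$.

If $G$ has a $k$-clique, the point in Prop. 4.1(i) is feasible and shows that $f^*\le16R^4m_0$. An acceptable output then satisfies

$$H(\|\mathbf x\|^2-k)^2\le2f^*+1\le33R^4m_0.$$

Thus $\|\mathbf x\|^2\ge(1-\varepsilon)k$, and $\mathbf x$ is $\varepsilon$-feasible for (13)–(14). Accept exactly when the output is $\varepsilon$-feasible for (13)–(14). The proof of Thm. 4.2 now applies unchanged. ∎

(R3) Since $m\le L$, Thm. 3.4 with $\eta=1/2$ performs both tasks in time $L^{O(1/\varepsilon^2)}$. Under Gap-ETH, the best possible exponent for each is therefore $\Theta(1/\varepsilon^2)$.

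(R4) The proof of Thm. 3.4 makes polynomially many calls to Thm. 3.3, with $\delta=\varepsilon/18$. Hence the exponent $1/\delta^2$ in Thm. 3.3 is also optimal under Gap-ETH.

## V. CONCLUSION

For one source, the global solvability studied in [1] and [16] extends to arbitrarily many distance bounds if those bounds carry a fixed relative tolerance $\varepsilon$. Attaching multipliers to the bounds is not enough, but a family of $m^{O(1/\varepsilon^2)}$ convex relaxations, followed by rounding or a local trust-region step, is. When the dimension is part of the input, Gap-ETH rules out any method with an exponent of smaller order.

The lower bounds use dimension $O(\varepsilon^{-2}\log m)$ and imply no hardness in the plane or in three-dimensional space. We have not optimized the constants or tested the algorithm numerically. Bounds between several unknown sources, which the question in [16] also includes, are not covered by our algorithm.
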